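# Piecewise Constant Countermodels for Two Classes of Symbolic-Heap Entailments with Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the two decidability theorems of Kimura and Tatsuta for entailments of symbolic heaps with Presburger arithmetic and arrays. The first theorem allows existential quantifiers, provided that the array sizes in the succedent contain no existential variables. The second concerns quantifier-free symbolic heaps with arrays and with singly- and doubly-linked lists. In both cases we show that an invalid entailment has a countermodel whose heap is piecewise constant, with a computable bound on the number of pieces. The existence of such a countermodel is expressed by one sentence of Presburger arithmetic.

## 1. Introduction

Program verifiers based on separation logic [8] have to decide entailments between symbolic heaps. Arrays complicate this task. A single atom $\mathrm{Arr}(t,u)$ describes arbitrarily many cells with arbitrary contents, and these cells can be reached by pointer arithmetic.

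Kimura and Tatsuta [6] proved decidability for two systems, both with disjunction in succedents. The first system, **SLA**, has points-to atoms, array atoms and existential quantifiers. Their theorem for it, which first appeared in [5], assumes that the array sizes in the succedent contain no existential variables. Their proof splits an entailment into sorted entailments, translates these recursively into arithmetic, and verifies the translation in a language extended with terms for heap contents.

The second system, **SLAL**, adds singly- and doubly-linked list segments and allows quantifiers only inside pure parts. Their proof eliminates the lists of the antecedent by two unroll collapse propositions. It then eliminates the lists of the succedent by a proof system, for which soundness, local completeness, progress and termination of proof search are established.

We prove both theorems in full, using only the decidability of Presburger arithmetic. The key idea is to measure a heap by its number of *blocks*, that is, intervals on which it is constant. A heap with $K$ blocks is described by a tuple of numbers of fixed length, so the semantics of symbolic heaps can be written down directly in arithmetic. It then suffices to bound the number of blocks in a countermodel.

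For **SLA** the bound comes from counting. If the succedent reads a cell, then the number of cells below it is a sum of sizes of atoms, and there are boundedly many such sums. For **SLAL** one transformation of the countermodel leaves at most three blocks for each atom of the antecedent. No proof system is needed for the succedent, because a list in a heap with $K$ blocks has at most $K+1$ cells.

Several ingredients come from earlier work. Brotherston, Gorogiannis and Kanovich [3] express the existence of a countermodel in Presburger arithmetic, for list-free entailments under a different restriction on quantifiers. Our interval constraints follow theirs. Overwriting array cells by a value that the succedent cannot match is an idea used in both [3] and [6]. Keeping finitely many relevant positions of an array is in the spirit of the index sets of Bradley, Manna and Sipma [2]. Our counting argument is a semantic counterpart of the observation in [6] that their translation reads arrays only at addresses free of existential variables.

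The collapse of lists is due to Berdine, Calcagno and O'Hearn [1]. The three-cell form with a fresh middle address is the one used for doubly-linked lists in [6], and we apply it to all lists at once. Dacík et al. [4] combine a similar collapse with a bounded encoding, in a logic without arrays. Su, Wu and Sighireanu [9] treat arrays with a different list predicate by means of ordered entailments.

Section 2 recalls **SLA**. Section 3 gives its decision procedure, and Section 4 proves the bound on which the procedure relies. Section 5 recalls **SLAL**, Section 6 proves the bound for it, and Section 7 derives its decidability. Section 8 concludes.

## 2. Separation Logic with Arrays

This section recalls the system **SLA** of [6].

### 2.1. Syntax

Fix a number $\mathit{pt}\ge1$ of fields per cell. *Terms* are built from variables and natural-number constants by $+$. A *pure formula* $\Pi$ is any formula of Presburger arithmetic, possibly with quantifiers. *Atoms* and *symbolic heaps* are given by
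$$
\sigma ::= t\mapsto(u_1,\dots,u_{\mathit{pt}})\mid \mathrm{Arr}(t,u),
\qquad
\phi ::= \exists\vec y\,(\Pi\land\sigma_1*\dots*\sigma_k).
$$
The empty separating conjunction is $\mathrm{Emp}$. Since it is the unit of $*$, we omit it elsewhere. We write $|\phi|$ for $k$, and we regard different occurrences of an atom as different atoms. The symbolic heap is *QF* if $\vec y$ is empty. An *entailment* has the form $\varphi\vdash\{\psi_i\}_{i\in I}$, where $\varphi$ and the $\psi_i$ are symbolic heaps and $I$ is finite.

### 2.2. Semantics

A *store* $s$ maps variables, and hence terms, to $\mathbb N$. A *heap* $h$ is a finite partial map from $\mathbb N\setminus\{0\}$ to $\mathbb N^{\mathit{pt}}$. The elements of $\mathrm{Dom}(h)$ are its *cells*. With $[a,b]=\{x\in\mathbb N\mid a\le x\le b\}$, the atoms are interpreted as follows.

- $s,h\models t\mapsto(\vec u)$ iff $\mathrm{Dom}(h)=\{s(t)\}$ and $h(s(t))=s(\vec u)$.
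- $s,h\models\mathrm{Arr}(t,u)$ iff $s(t)\le s(u)$ and $\mathrm{Dom}(h)=[s(t),s(u)]$.

We have $s,h\models\sigma_1*\dots*\sigma_k$ iff $h$ is a disjoint union of heaps $h_1,\dots,h_k$ with $s,h_j\models\sigma_j$. We call this a *decomposition* of $h$, and we call the cells of $h_j$ the *cells of $\sigma_j$*. Pure formulas depend only on $s$, and $\land$ and $\exists$ have their usual meaning.

A *countermodel* of $\varphi\vdash\{\psi_i\}_{i\in I}$ is a pair $(s,h)$ that satisfies $\varphi$ and no $\psi_i$. The entailment is *valid* if it has no countermodel. We always assume that $\varphi$ is QF, since replacing its existential variables by fresh free variables does not affect validity.

The only result we use without proof is Presburger's theorem [7]: the first-order theory of $(\mathbb N,0,1,+)$ is decidable.

## 3. Decision Procedure for SLA

This section expresses the existence of a countermodel with a given number of blocks in arithmetic, and then states the first theorem.

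### 3.1. Translation

A *block* is a heap that is constant and whose domain is an interval, possibly empty. A *$K$-block heap* is a disjoint union of $K$ blocks. A *$K$-block countermodel* is a countermodel with such a heap.

Fix $K$. For $1\le j\le K$, take fresh variables $l_j,r_j,\vec v_j$ for the endpoints and the value of the $j$-th block, and put
$$
\begin{aligned}
W&:=\bigwedge_j 0<l_j\ \land\ \bigwedge_{i<j}(r_i<l_j\lor r_j<l_i),\\
H(x,\vec v)&:=\bigvee_j\,(l_j\le x\le r_j\land\vec v=\vec v_j).
\end{aligned}
$$
Under a store $s\models W$, the formula $H$ defines the graph of a $K$-block heap $h_s$. Every $K$-block heap arises from suitable values of the fresh variables, with $[1,0]$ representing an empty block.

Let $\phi$ be $\exists\vec y\,(\Pi\land\sigma_1*\dots*\sigma_k)$. Let $(a_j,b_j)$ be $(t,t)$ if $\sigma_j$ is $t\mapsto(\vec u)$, and $(t,u)$ if $\sigma_j$ is $\mathrm{Arr}(t,u)$. With $x,\vec v$ fresh, define
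$$
\begin{aligned}
T(\phi):=\exists\vec y\,\Big(&\Pi\ \land\ \bigwedge_j a_j\le b_j\ \land\ \bigwedge_{i<j}(b_i<a_j\lor b_j<a_i)\\
&\land\ \forall x\,\big((\exists\vec v\,H(x,\vec v))\leftrightarrow\bigvee_j a_j\le x\le b_j\big)
\ \land\bigwedge_{t\mapsto(\vec u)\text{ in }\phi}H(t,\vec u)\Big).
\end{aligned}
$$
For an entailment $J=(\varphi\vdash\{\psi_i\}_{i\in I})$, let $C_K(J)$ be the existential closure of
$$
W\land T(\varphi)\land\bigwedge_{i\in I}\neg T(\psi_i).
$$

**Lemma 3.1.**

1. If $s\models W$, then $s\models T(\phi)$ iff $s,h_s\models\phi$.
2. $C_K(J)$ is true iff $J$ has a $K$-block countermodel.

*Proof.* (1) The body of $T(\phi)$ says that $\Pi$ holds, that the intervals of the atoms are nonempty and partition $\mathrm{Dom}(h_s)$, and that the cell of each points-to atom has the required contents. This is the definition of satisfaction.

(2) This follows from (1), since the variables $l_j,r_j,\vec v_j$ do not occur in $J$ and their values describe all $K$-block heaps. ∎

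### 3.2. Decidability Theorem

An entailment $\varphi\vdash\{\psi_i\}_{i\in I}$ satisfies the *size condition* if every array atom of each $\psi_i$ has the form $\mathrm{Arr}(t,t+u)$, where $u$ contains no existential variable of $\psi_i$. The term $t$ and the points-to atoms are unrestricted. This is the hypothesis of [6].

**Proposition 3.2 (Bound for SLA).** *Let $\varphi\vdash\{\psi_i\}_{i\in I}$ be an invalid entailment of* **SLA** *that satisfies the size condition. Then it has a $K$-block countermodel for*
$$
K=|\varphi|+2\sum_{i\in I}2^{|\psi_i|}.
$$

We prove this proposition in Section 4. It yields the first theorem of [6].

**Theorem 3.3 (Decidability for SLA).** *Validity is decidable for the entailments of* **SLA** *that satisfy the size condition.*

*Proof.* Given $J$, compute $K$ as in Proposition 3.2. By that proposition and Lemma 3.1, $J$ is invalid iff the Presburger sentence $C_K(J)$ is true. ∎

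**Example 3.4.** Consider $\mathrm{Arr}(1,n+2)\vdash\exists xz\,(x\mapsto(0)*\mathrm{Arr}(z,z+n))$. The address $x$ is quantified, but the number of cells below it must be $0$ or $n+1$. So only the first and the last cell can be read. Whatever the value of $n$, a countermodel remains a countermodel when all other cells are set to $0$, and it then consists of three blocks.

## 4. Correctness of Decision Procedure

This section carries out the argument of Example 3.4 in general.

*Proof of Proposition 3.2.* Let $(s,h)$ be a countermodel, and let $D=\mathrm{Dom}(h)$. The *rank* of $x\in D$ is the number of elements of $D$ smaller than $x$. The *size* of an atom of $\psi_i$ is $1$ for a points-to atom and $s(u)+1$ for $\mathrm{Arr}(t,t+u)$. By the size condition, it does not depend on the values given to the existential variables of $\psi_i$.

Let $R$ be the set of those $x\in D$ whose rank is, for some $i$, the sum of the sizes of a subset of the atoms of $\psi_i$. A cell is determined by its rank, so $|R|\le\sum_i2^{|\psi_i|}$.

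Obtain $h'$ from $h$ by writing $(0,\dots,0)$ into every cell that belongs to an array atom of $\varphi$ and is not in $R$. Then $s,h'\models\varphi$. Each points-to atom of $\varphi$ gives one block of $h'$. An array atom of $\varphi$ containing $r$ elements of $R$ gives at most $2r+1$ blocks. So $h'$ consists of at most $|\varphi|+2|R|\le K$ blocks.

Suppose that $s,h'\models\psi_i$, and fix witnesses for the existential variables. The intervals of the atoms of $\psi_i$ then partition $D$. If $x$ is the cell of a points-to atom, every other interval lies entirely below or entirely above $x$. The rank of $x$ is therefore the sum of the sizes of the atoms below it. Hence $x\in R$ and $h(x)=h'(x)$.

Array atoms do not constrain contents, so the same witnesses give $s,h\models\psi_i$, a contradiction. Thus $(s,h')$ is a countermodel. ∎

## 5. Separation Logic with Arrays and Lists

This section recalls the second system, **SLAL**. Here $\mathit{pt}=2$, and all symbolic heaps in an entailment are QF. There are two further kinds of atoms, the *list atoms*, defined inductively by
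$$
\begin{aligned}
\mathrm{ls}(t,u)&::=(t=u\land\mathrm{Emp})\ \lor\ \exists zd\,(t\mapsto(z,d)*\mathrm{ls}(z,u)),\\
\mathrm{dll}(t,u,v,w)&::=(t=u\land v=w\land\mathrm{Emp})\ \lor\ \exists z\,(t\mapsto(z,w)*\mathrm{dll}(z,u,v,t)).
\end{aligned}
$$

Write $h(x)=(\mathrm{next}_h(x),\mathrm{prev}_h(x))$. Unfolding the recursive clause $n$ times gives the following description.

- $s,h\models\mathrm{ls}(t,u)$ iff there are $n\ge0$ and numbers $x_1,\dots,x_{n+1}$ such that $x_1,\dots,x_n$ enumerate $\mathrm{Dom}(h)$ without repetition and
$$
x_1=s(t),\qquad x_{n+1}=s(u),\qquad \mathrm{next}_h(x_j)=x_{j+1}\quad(1\le j\le n).
$$
- $s,h\models\mathrm{dll}(t,u,v,w)$ iff there are such numbers and a number $x_0$ that in addition satisfy
$$
x_0=s(w),\qquad x_n=s(v),\qquad \mathrm{prev}_h(x_j)=x_{j-1}\quad(1\le j\le n).
$$

We call the sequence of the $x_j$ the *chain* of the atom. The equations for $\mathrm{next}$ and $\mathrm{prev}$ are its *links*, and the other equations are its *end conditions*. Lists may be cyclic, since $x_0$ and $x_{n+1}$ may be among the cells.

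## 6. Collapse of Lists

This section proves the bound for **SLAL**. We fill the arrays with a fresh value and replace the interior of each long list by one cell at a fresh address. A QF succedent cannot name this cell, so it can only pass through it along a list. That list can pass through the original interior as well.

**Proposition 6.1 (Bound for SLAL).** *Every invalid QF entailment $\varphi\vdash\{\psi_i\}_{i\in I}$ of* **SLAL** *has a $3|\varphi|$-block countermodel.*

*Proof.* Let $(s,h)$ be a countermodel, and fix a decomposition of $h$ for $\varphi$. Let $M$ be an upper bound for the cells and field values of $h$, and for $s(t)$ whenever $t$ is an argument of an atom of the entailment. Call a number *old* if it is at most $M$.

Call a list atom of $\varphi$ with cells $x_1,\dots,x_n$ *long* if $n\ge3$. Its *interior* is the sequence $x_2,\dots,x_{n-1}$. Choose distinct numbers greater than $M$: one number $c$, and one number $a_\lambda$ for each long atom $\lambda$.

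We obtain $h'$ from $h$ as follows. Every cell of an array atom of $\varphi$ receives the value $(c,c)$. For each long atom $\lambda$, with chain $(x_j)$, we delete the interior, add the cell $a_\lambda$, and assign these values:

| $\lambda$ | $h'(x_1)$ | $h'(a_\lambda)$ | $h'(x_n)$ |
|---|---|---|---|
| $\mathrm{ls}$ | $(a_\lambda,c)$ | $(x_n,c)$ | $(x_{n+1},c)$ |
| $\mathrm{dll}$ | $(a_\lambda,x_0)$ | $(x_n,x_1)$ | $(x_{n+1},a_\lambda)$ |

All other cells are unchanged. Then $s,h'\models\varphi$. Each array atom of $\varphi$ is now one block and each other atom has at most three cells, so $h'$ is a $3|\varphi|$-block heap. The construction has two properties.

**(a)** If $x$ and $y$ are old and $\mathrm{next}_{h'}(x)=y$, then $\mathrm{next}_h(x)=y$. The same holds for $\mathrm{prev}$.

**(b)** If $\mathrm{next}_{h'}(x)=a_\lambda$, then $x$ is the first cell of $\lambda$.

Suppose that $s,h'\models\psi_i$, and fix a decomposition of $h'$ for $\psi_i$. In the cells and chains of its atoms, replace each $a_\lambda$ by the interior of $\lambda$. This replacement turns $\mathrm{Dom}(h')$ into $\mathrm{Dom}(h)$, so it gives a partition of $\mathrm{Dom}(h)$. We check that every atom $\sigma$ of $\psi_i$ holds on its part of $h$.

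**Case 1:** $\sigma$ is an array atom or a points-to atom. Its arguments have old values, so its cells are old and are not replaced. For a points-to atom, the contents are the same in $h$ by (a).

**Case 2:** $\sigma$ is a list atom. Let $(y_j)$ be its chain in $h'$, with cells $y_1,\dots,y_m$. The entries that occur in the end conditions are old, so these conditions survive the replacement. Every other entry is a cell of $h'$, and hence is old or is some $a_\lambda$. The links between two old entries hold in $h$ by (a).

Each remaining link involves an entry $y_j=a_\lambda$, where $1<j\le m$. Let $x_1,\dots,x_n$ be the cells of $\lambda$ in $h$. Then $y_{j-1}=x_1$ by (b), and $y_{j+1}=\mathrm{next}_{h'}(a_\lambda)=x_n$. So the replacement turns $y_{j-1},y_j,y_{j+1}$ into $x_1,\dots,x_n$, and the $\mathrm{next}$-links along this sequence hold in $h$. If $\sigma$ is a $\mathrm{dll}$ atom, then $\mathrm{prev}_{h'}(a_\lambda)=y_{j-1}=x_1\ne c$. By the table, $\lambda$ is then also a $\mathrm{dll}$ atom, so the $\mathrm{prev}$-links along $x_1,\dots,x_n$ hold in $h$ too.

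The pure part of $\psi_i$ depends only on $s$. Hence $s,h\models\psi_i$, a contradiction. Thus $(s,h')$ is a countermodel. ∎

**Remark 6.2.** In the presence of arrays, simply deleting cells from a list would not work. A list with cells $1,2,3,4$ that ends in $0$ is a countermodel of $\mathrm{ls}(1,0)\vdash\mathrm{Arr}(1,2)*\mathrm{Arr}(4,4)$, but the shortened list $1,2,4$ satisfies the succedent. This is why the middle cell is placed at a fresh address.

## 7. Decidability of Entailment Problem for SLAL

This section extends the translation to list atoms and obtains the second theorem of [6].

**Lemma 7.1.** *If a list atom holds on a subheap of a $K$-block heap $h$, then it has at most $K+1$ cells.*

*Proof.* Let its cells be $x_1,\dots,x_n$. The numbers $x_2,\dots,x_n$ are distinct values of $\mathrm{next}_h$, and $\mathrm{next}_h$ takes at most $K$ values. ∎

**Theorem 7.2 (Decidability for SLAL).** *Validity is decidable for the entailments of* **SLAL**, *that is, for QF entailments with points-to, array, $\mathrm{ls}$ and $\mathrm{dll}$ atoms.*

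*Proof.* Given $J=(\varphi\vdash\{\psi_i\}_{i\in I})$, put $K=3|\varphi|$. On both sides of $J$, replace each $\mathrm{ls}(t,u)$ by
$$
\bigvee_{n=0}^{K+1}\exists\vec z\,\vec d\,\big(z_1=t\land z_{n+1}=u\land z_1\mapsto(z_2,d_1)*\dots*z_n\mapsto(z_{n+1},d_n)\big)
$$
and each $\mathrm{dll}(t,u,v,w)$ by
$$
\bigvee_{n=0}^{K+1}\exists\vec z\,\big(z_0=w\land z_1=t\land z_n=v\land z_{n+1}=u\land z_1\mapsto(z_2,z_0)*\dots*z_n\mapsto(z_{n+1},z_{n-1})\big),
$$
where the bound variables are fresh. By Lemma 7.1, this does not change the truth of any symbolic heap of $J$ on a $K$-block heap.

Disjunctions, existential quantifiers and pure conjuncts can be moved out of $*$. So each symbolic heap $\phi$ of $J$ becomes a finite disjunction of symbolic heaps of **SLA**. Define $T(\phi)$ as the disjunction of their translations, and define $C_K(J)$ as before.

By Lemma 3.1(1), applied to each disjunct, $C_K(J)$ is true iff $J$ has a $K$-block countermodel. By Proposition 6.1, this holds iff $J$ is invalid. Since $C_K(J)$ is a Presburger sentence computed from $J$, validity is decidable. ∎

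## 8. Conclusion

We have reproved the decidability of entailments for **SLA** under the size condition, and for the quantifier-free system **SLAL**. The two proofs share one translation, which writes out the semantics on heaps with a fixed number of blocks. Each proof then needs one transformation of countermodels. We have not tried to keep the resulting sentences small, and we make no claim that they can be checked faster than the procedures of [5, 6]. Such a comparison is left for future work.
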